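# A Sharp Limit for Inferring Cancer Progression from the Genotype Counts of One Synchronously Growing Tumor

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rossi, Gigante, Vitacolonna and Piazza showed that the jump chain of a Cancer Progression Markov Chain without convergences can be computed exactly from the distribution of the chain at one time. The cells of a tumor are relatives, however, and their genotype frequencies equal that distribution only on average. We determine how much accuracy is lost when the tumor grows from one cell by $k$ synchronous divisions, without death or selection, and the genotypes of all $N=2^k$ cells are counted. Fix a topology of height $h$ without convergences. Let the mutation probabilities have a common order $u$, where $uk$ has a finite limit and $\log(1/u)/\log N$ has a limit below $1/h$. At a branching of depth $d$, the local minimax error has exact order $(\log(1/u))^d/(\log N)^{d+1}$. We also find the sharp constant. The estimator of Rossi et al. attains the rate, and a deterministic shift of it attains the constant. For a single two-way branching with $u\le 1/100$, we prove a lower bound of $\max(u,1/k)/40$ for every $k$.

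**Index Terms**—Cancer Progression, Markov Processes, Minimax Lower Bounds, Luria–Delbrück Fluctuations.

## 1 Introduction

Single-cell sequencing shows which genotypes coexist in a tumor and how frequent they are. Progression models try to recover from such a snapshot the probabilities with which one genotype gives rise to another.

Rossi, Gigante, Vitacolonna and Piazza [1] model a cell lineage by a *Cancer Progression Markov Chain* (*CPMC*). Its states are sets of mutations, it starts from the normal genotype $\emptyset$, and it makes one step per cell cycle. Their target is the *jump chain*: $jp(S,T)$ is the probability that a lineage leaving $S$ moves to $T$. Suppose that there are no *convergences*, i.e., no genotype has two predecessors. If all genotypes are represented in the distribution $D_k$ of the chain at time $k$, then Corollary 1 of [1] and the recursion preceding it give

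$$jp(S,T)=\frac{\sum_{V\supseteq T}D_k(V)}{\sum_{V\supsetneq S}D_k(V)}. \tag{1}$$

The tool CIMICE applies this formula to observed frequencies.

The data in [1] come from one site of one tumor and are assumed to reflect the population at that site. The analysis then identifies that population with $D_k$. For a tumor descending from a single cell, $D_k$ is only the expected composition. An early mutation is inherited by many cells, and sequencing more of them does not average it out.

In this paper we ask how accurately any method can recover the jump chain from the genotype counts of one tumor. For synchronous growth, and in the range of mutation probabilities specified below, we give the asymptotically exact answer at every branching of every topology without convergences. The best error decreases only polylogarithmically with the size of the tumor, and formula (1) already has the best order.

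### Related work

The effect of early mutations on mutant counts was discovered by Luria and Delbrück [2] and analysed by Lea and Coulson [3]. The synchronous model goes back to Haldane [4]. Stable limits of index one for neutral mutant counts are known [5], [6], and similar limits with periodic oscillations occur on complete binary trees [7]. Thus the mechanism behind our results is classical, and it suggests a logarithmic rate for a first mutation. Statistical work on the Luria–Delbrück law, such as [8], mostly concerns many independent cultures.

For several mutations, the sizes of subpopulations are studied in [9], [10], [11]. The closest of these works is Brouard's [11], which gives first-order asymptotics on a finite mutation graph under power-law mutation rates. Our Lemma 3 is a discrete-time counterpart of the neutral case of his Theorem 2.7, and the delayed integrals in it appear there. We include a proof because we also need larger mutation rates. These works describe the growth of the subpopulations; they do not give lower bounds for estimators.

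Markov chains indexed by a binary genealogy are studied in [12], and their transitions are estimated in [13] from an observed genealogy. Multitype branching processes observed over many generations are treated in [14]. Lockhart [15] proved that some parameters of a Galton–Watson process cannot be estimated consistently from its generation sizes. Within cancer progression, Gotovos et al. [16] study models that are not determined even by the exact distribution of the data. Here the exact distribution does determine the jump chain.

To our knowledge, neither the minimax rate nor the minimax constant was known for the present problem.

## Results and Discussion

We keep the CPMC model of [1] and make the origin of the data explicit:

**(DIV)** The tumor starts from one normal cell. At each step every cell divides, and its two daughters independently make one transition of the chain from the genotype of their mother.

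**(COUNT)** The data are the exact numbers of cells of each genotype among the $N=2^k$ cells of generation $k$.

Under (DIV), each lineage follows the CPMC, so the expected frequencies are exactly $D_k$. A uniform sample of cells can be simulated from the counts. Our lower bounds therefore hold for such samples, whatever their size.

The first result concerns a normal genotype with two terminal successors and total mutation probability $u\le1/100$. For every $k$, every estimator of the jump probability errs by at least $\max(u,1/k)/40$ with probability above $1/4$, for one of two explicit chains (Theorem 1). In particular, for fixed $u$ no estimator is consistent as the tumor grows.

The main result concerns any fixed topology without convergences. Let $h$ be its height, and let all mutation probabilities have order $u=u_k$. Put $\ell=\log_2(1/u)$ and assume:

**(RATE)** As $k\to\infty$, we have $uk\to\tau\in[0,\infty)$ and $\ell/k\to\alpha\in[0,1/h)$.

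The first condition keeps normal cells at a positive frequency, and the second gives every genotype time to appear. For a branching genotype $S$ of depth $d$, we define in (8) a scale

$$\varepsilon_k\asymp \frac{\ell^{\,d}}{k^{d+1}}.$$

If $\tau>0$, its order is $(\log k)^d/k^{d+1}$. If $\tau=0$, it is asymptotically independent of the rest of the chain:

$$\varepsilon_k\sim\left(\frac{(d+1)\ell}{k}\right)^{d}\frac1{k-(d+1)\ell}. \tag{2}$$

Writing $\theta=jp(S,T)$, Theorem 2 shows the following.

- The error of (1), divided by $\varepsilon_k$, is asymptotically distributed as an explicit variable $G_k$.
- Uniformly on a neighborhood of any given chain, no estimator can asymptotically be within $a\varepsilon_k$ of $\theta$ with probability greater than $\max_bP(|G_k-b|\le a)$. This maximum is at most $a/(2\theta(1-\theta))$.
- A deterministic shift of (1) attains the maximum as the neighborhood shrinks.

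For example, when $\tau>0$, a sample of order $(\log N)^2$ cells determines the first jump to the same order of accuracy as the whole tumor.

The scale has a simple meaning. The first cell to leave $S$ appears near generation $(d+1)\ell$. Its descendants form a fraction of order $\varepsilon_k$ of all cells that have left $S$, and they all inherit one random choice of successor.

This explains the error of (1), but a lower bound needs more. Another estimator might detect the early clones from the counts of later genotypes, or from the binary digits of the counts, since clone sizes are powers of two. We rule this out by showing that, when the parameters are slightly uncertain, the entire vector of counts is nearly independent of the early clones in total variation.

We do not treat cell death, selection or convergences. The regime $uk\to\infty$ is covered only by Theorem 1. The bounds do not apply to data that also reveal the genealogy.

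## Methods

### Setting the Model and the Data

**Definition 1** (CPMC without convergences)**.** *Consider a finite family of genotypes whose Hasse diagram under inclusion is a tree rooted at $\emptyset$. Let $n$ be its number of edges, $h$ its height, $d(V)$ the depth of $V$, and $V^-$ the predecessor of $V\ne\emptyset$. For $q\in(0,\infty)^n$ and small $u>0$, the transition probabilities are*

$$p(V^-,V)=uq_V,\qquad p(S,S)=1-ur_S,\qquad r_S=\sum_{V:\,V^-=S}q_V .$$

*The jump probabilities are $jp(S,T)=q_T/r_S$ for $T^-=S$.*

Let the tumor grow according to (DIV), and let $Z_j(V)$ count the cells of genotype $V$ in generation $j$. Cells of generation $k$ are called *final*. The *line* of a cell consists of the cell and its ancestors.

A cell of genotype $V$ whose mother has genotype $S=V^-$ is a *founder* of $V$ and an *exit* from $S$. The initial cell is the founder of $\emptyset$. Let $F_j(V)$ and $E_j(S)$ count the founders and exits in generation $j$. The numbers of final cells whose genotype contains $T$, and strictly contains $S$, are respectively

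$$Y(T)=\sum_{j\le k}2^{k-j}F_j(T),\qquad X(S)=\sum_{j\le k}2^{k-j}E_j(S).$$

Formula (1) applied to the tumor gives $\hat\theta=Y(T)/X(S)$, with $0/0=0$.

**Definition 2** (Estimator)**.** *An estimator is a possibly randomized function of $(Z_k(V))_V$. It may depend on $k$, $u$ and the topology.*

The letters $C$ and $c$ denote positive constants that may change from line to line. They are independent of $k$ and uniform over compact sets of parameters.

### Basics on Total Variation

We write $\mathrm{TV}(X,X')$ for the total variation distance between the laws of $X$ and $X'$. We use three standard tools.

**(T1)** If $R$ is uniform on $M$ consecutive integers and independent of the integer pair $(X,X')$, then $\mathrm{TV}(X+R,X'+R)\le \mathbb E|X-X'|/M$.

**(T2)** The Efron–Stein inequality [17] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable.

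**(T3)** Consider a Galton–Watson process with $M$ ancestors and $\mathrm{Bin}(2,1-\lambda)$ offspring, where $\lambda<1/2$. Divided by its mean, it is a martingale with variance at most $\lambda/((1-2\lambda)M)$. By Kolmogorov's inequality, it ever falls below half its mean with probability at most $4\lambda/((1-2\lambda)M)$.

The next two lemmas show that cell counts are insensitive to small shifts.

**Lemma 1.** *Let $X=X_0+\sum_{j=i}^k2^{k-j}b_j$, where the $b_j$ are independent fair bits, independent of the integer variable $X_0$. Then $\mathrm{TV}(X+v,X)\le|v|\,2^{i-1-k}$ for every integer $v$.*

*Proof.* For $i\le k$, the sum is uniform on $2^{k-i+1}$ consecutive integers and (T1) applies. For $i>k$ the bound is trivial. □

**Lemma 2.** *Fix $\kappa\ge1$. Let $m\ge1$, $0<\lambda\le1/2$, $\lambda m\le\kappa$ and $M=\lceil2\kappa e^{4\kappa}/\lambda\rceil$. In $M$ complete binary trees of depth $m$, mark each non-root node independently with probability $\lambda$. Let $\Lambda$ count the leaves with no mark on their line. Then, for every integer $v$,*

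$$\mathrm{TV}(\Lambda+v,\Lambda)\le C_\kappa\,(|v|2^{-m})^{2/5}.$$

*Proof.* Put $\sigma=e^{-2\kappa}/2$. Each tree contributes a number in $[0,2^m]$ with mean $(1-\lambda)^m2^m\ge2\sigma2^m$. Hoeffding's inequality [17] and (T2) give

$$P(\Lambda<\sigma M2^m)\le e^{-2\sigma^2M}\le2^{-m},\qquad \operatorname{Var}\Lambda\le M\lambda\sum_{j=1}^m2^j4^{m-j}\le C4^m .$$

Let $\varphi$ be the characteristic function of $\Lambda$. For $\pi2^{-m}<|t|\le\pi$, choose $j\in\{0,\dots,m-1\}$ with $\pi/2<|t|2^j\le\pi$. Condition on all marks except those of the $M2^{m-j}$ nodes of depth $m-j$. Then

$$\Lambda=\sum_w b_w\mathbf 1\{w\text{ is unmarked}\},$$

where $w$ runs over these nodes and the numbers $b_w\in[0,2^j]$ are fixed.

Since $\sum_w b_w\ge\Lambda$, we have $\sum_wb_w\ge\sigma M2^m$ except with probability at most $2^{-m}$. When this holds, the conditional characteristic function has modulus at most

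$$\exp\Big(-\lambda(1-\lambda)\sum_w(1-\cos tb_w)\Big)\le\exp\Big(-\frac\lambda4\sum_w(b_w2^{-j})^2\Big)\le\exp\Big(-\frac\lambda4\sigma^2M2^{m-j}\Big).$$

Here we used $1-\cos z\ge2z^2/\pi^2$ for $|z|\le\pi$, and then Cauchy–Schwarz. Hence $|\varphi(t)|\le2^{-m}+Ce^{-c2^m|t|}$ on all of $[-\pi,\pi]$.

We may assume that $\beta=|v|2^{-m}$ lies in $[2^{-m},1]$. By Parseval's identity,

$$\sum_z\big(P(\Lambda+v=z)-P(\Lambda=z)\big)^2\le C(4^{-m}+v^28^{-m})\le C\beta2^{-m}.$$

For $R\ge1$, both laws give mass at least $1-C/R^2$ to the interval of radius $2R2^m$ around $\mathbb E\Lambda$. Cauchy–Schwarz on that interval bounds their distance by $C/R^2+C\sqrt{R\beta}$. Take $R=\beta^{-1/5}$. □

### A Single Branching

**Theorem 1.** *Assume (DIV) and (COUNT). Let $\emptyset$ have exactly two successors $T,T'$, both terminal, with $p(\emptyset,T)=u\theta$ and $p(\emptyset,T')=u(1-\theta)$. Let $0<u\le1/100$, $k\ge1$ and $\delta=\max(u,1/k)/20$. For every estimator $\tilde\theta$, one of the values $\theta=(1\pm\delta)/2$ satisfies*

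$$P_\theta\big(|\tilde\theta-\theta|\ge\delta/2\big)>1/4 .$$

*Proof.* Use the same exits in both models, and declare each exit *fair* independently with probability $1-\delta$. A fair exit chooses its genotype by a fair coin. The other exits choose $T$ in one model and $T'$ in the other. Let $R$ count the final cells descending from these other exits. Then $\mathbb ER\le\delta N\min(1,uk)$.

Choose $i$ with $4/u\le2^{i-1}<8/u$. Call the tumor *good* if every generation $j$ with $i\le j\le k$ contains a fair exit. Condition on the exits and on which of them are fair. The counts are then determined by $Z_k(T)$, whose two laws differ by the shift $R$. For a good tumor, Lemma 1 bounds their distance by $R2^{i-1}/N$. The expectation of this bound is at most $8\delta\min(1/u,k)=0.4$.

By (T3), $Z_j(\emptyset)\ge(2-2u)^j/2$ for all $j$, except with probability below $0.041$. Given a history satisfying this inequality in generation $j-1$, generation $j\ge i$ has no fair exit with probability at most

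$$\exp\big(-u(1-\delta)(2-2u)^{j-1}\big)\le\exp\big(-3.4\cdot1.98^{\,j-i}\big).$$

The inequality uses $(1-u)^{i-1}\ge1-u\log_2(8/u)\ge0.9$. These probabilities sum to less than $0.035$.

The two laws of the counts are therefore at distance less than $1/2$. The success events for the two values of $\theta$ are disjoint, so their probabilities under the respective models sum to less than $3/2$. □

### Properties of a Growing Tumor

From now on we assume (RATE). It implies $\ell\to\infty$, $u\ell\to0$ and $\alpha\tau=0$.

**Definition 3** (Profiles)**.** *The profiles associated with $(\alpha,\tau)$ are $f_\emptyset(t)=e^{-\tau r_\emptyset t}$ and*

$$f_V(t)=q_V\int_0^t\mathbf 1\{t'>d(V)\alpha\}\,f_{V^-}(t')\,e^{-\tau r_V(t-t')}\,dt' .$$

Let $\bar q_V$ be the product of the parameters on the path from $\emptyset$ to $V$, with $\bar q_\emptyset=1$. If $\tau=0$ and $d=d(V)\ge1$, induction gives

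$$f_V(t)=\bar q_V\,t^{d-1}(t-d\alpha)_+/d!\,. \tag{3}$$

Let the tumor continue to grow beyond generation $k$. Put $x_j(V)=2^{-j}Z_j(V)$ and $y_j(V)=\sum_{i\le j}2^{-i}F_i(V)$. Thus $y_j(V)$ is the fraction of generation $j$ whose genotype contains $V$.

**Lemma 3.** *Let the parameters converge to $q\in(0,\infty)^n$ as $k\to\infty$. In probability, uniformly for bounded $t$,*

$$\frac{x_{\lfloor tk\rfloor}(V)}{(uk)^{d(V)}}\to f_V(t),\qquad \frac{y_{\lfloor tk\rfloor}(V)}{(uk)^{d(V)}}\to q_V\int_0^t\mathbf 1\{t'>d(V)\alpha\}f_{V^-}(t')\,dt',$$

*where the second limit is for $V\neq\emptyset$. The same holds with $k$ replaced by $\ell$ and $(\alpha,\tau)$ replaced by $(1,0)$.*

*Proof.* A line needs $d=d(V)$ jumps to reach $V$, so

$$\mathbb Ex_j(V)\le \mathbb Ey_j(V)\le C(uj)^{d}. \tag{4}$$

For $d\ge1$, the variable $2^{-i}F_i(V)$ has mean $uq_Vx_{i-1}(V^-)$ given the earlier generations. Its conditional variance is at most $2^{-i}$ times that mean. Put $b=\sqrt\ell$ and divide the generations into three ranges.

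- The expected number of founders with $i\le d\ell-b$ is at most $C2^{-b}\ell^{d-1}=o(1)$.
- For $|i-d\ell|\le b$, both the terms $2^{-i}F_i(V)$ and their conditional means have expected sum at most $Cbu^d\ell^{d-1}=o((u\ell)^d)$.
- For $i>d\ell+b$, the centered terms are martingale differences of total variance at most $C2^{-b}u^{2d}\ell^{d-1}$.

By the inequalities of Markov and Doob,

$$\sup_j\Big|y_j(V)-uq_V\sum_{d\ell<i\le j}x_{i-1}(V^-)\Big|=o_P\big((u\ell)^d\big). \tag{5}$$

We now argue by induction on the depth, starting from $y_j(\emptyset)=1$. By (5), the limit for $x(V^-)$ gives the limit for $y(V)$. Applying (5) to the successors of $V$ gives, uniformly in $j$,

$$x_j(V)=y_j(V)-ur_V\sum_{(d+1)\ell<i\le j}x_{i-1}(V)+o_P\big((u\ell)^{d+1}\big).$$

Recall that $0\le x_j(V)\le y_j(V)$. If $\tau=0$, the middle term is negligible after division by $(uk)^d$. If $\tau>0$, then $\alpha=0$, and Gronwall's inequality gives convergence to the solution of $x(t)=y(t)-\tau r_V\int_0^tx$, where $y$ is the limit already found. In both cases the limit is $f_V$.

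The argument on the scale $\ell$ is identical. □

Since $f_V(1)>0$, all genotypes are present with probability tending to one.

For a nonterminal genotype $S$ of depth $d$, define

$$j_d=\lceil(d+1)\ell-d\log_2\ell\rceil,\qquad W_d=2^{k-j_d},\qquad N_d=N(uk)^{d+1},\qquad g_S=\bar q_S\frac{(d+1)^{d-1}}{d!}.$$

The first exits from $S$ occur near generation $j_d$ and have about $W_d$ final descendants, while $X(S)$ has order $N_d$. We have $1\le2^{j_d}u^{d+1}\ell^d<2$. By (RATE), $W_d\to\infty$ and $W_d/N_d\to0$.

Lemma 3 on the scale $\ell$, together with (3), gives for every fixed integer $i$

$$\frac{x_{j_d+i}(S)}{(u\ell)^d}\to g_S,\qquad\frac{y_{j_d+i}(S)}{(u\ell)^d}\to g_S\qquad\text{in probability.} \tag{6}$$

**Definition 4** (Error law)**.** *For $\gamma>0$ and $0<\theta<1$, let $A_i,B_i$, $i\in\mathbb Z$, be independent Poisson variables with means $\theta\gamma2^i$ and $(1-\theta)\gamma2^i$. Put*

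$$G(\gamma,\theta)=\sum_{i\in\mathbb Z}\frac{(1-\theta)A_i-\theta B_i}{\gamma2^i}. \tag{7}$$

*The scale and intensity associated with $S$ are*

$$\varepsilon_k=\frac{g_S}{\int_{(d+1)\alpha}^1f_S(t)\,dt}\cdot\frac{\ell^d}{k^{d+1}},\qquad\gamma_k=r_Sg_Su^{d+1}\ell^d. \tag{8}$$

Formula (2) follows from (3) and (8).

**Lemma 4.** *The series (7) converges. Its law is weakly continuous in $\gamma$, is unchanged when $\gamma$ is doubled, and has a density bounded by $1/(4\theta(1-\theta))$.*

*Proof.* Almost surely, only finitely many terms with $i<0$ are nonzero. The terms with $i\ge0$ are centered, with summable variances $\theta(1-\theta)/(\gamma2^i)$. Both tails are uniformly small in probability for $\gamma$ in a compact set, which gives continuity. Doubling $\gamma$ shifts the index.

For $t\ne0$, put $z_i=|t|/(\gamma2^i)$. Then

$$\sum_i\gamma2^i(1-\cos z_i)\ge\frac{2|t|}{\pi^2}\sum_{z_i\le\pi}z_i\ge\frac{2|t|}\pi .$$

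Applying this to $(1-\theta)t$ and to $\theta t$ bounds the modulus of the characteristic function of $G$ by $\exp(-4\theta(1-\theta)|t|/\pi)$. Fourier inversion gives the bound on the density. □

### The Lower Bound Method

We generate the tumor in $n$ stages, each with one parameter and one observed count. We then show that, under a suitable prior, each count is nearly independent of all previous stages and of the early part of its own stage.

#### The Stages

Process the nonterminal genotypes with predecessors first. Each stage has a set of *candidate* cells in generations at most $k$, and a marking probability $\lambda$. The candidates receive fresh independent uniform labels in $[0,1]$, and those with label at most $\lambda$ are marked. A genotype $S$ with successors $T_1,\dots,T_m$ has $m$ stages.

- In its *exit stage*, the candidates are the strict descendants of the founders of $S$. The parameter is $\psi=r_S$, and $\lambda=u\psi$. The first marked candidate on a line is an exit from $S$.
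- In its $i$-th *split stage*, where $1\le i<m$, the candidates are the exits from $S$ not yet assigned to a successor. The parameter is $\psi=q_{T_i}/(q_{T_i}+\dots+q_{T_m})$, and $\lambda=\psi$. Marked candidates become founders of $T_i$.

The remaining exits become founders of $T_m$. This construction has the law prescribed by (DIV).

The *output* $O_s$ of stage $s$ is the number of final cells with a mark of that stage on their line. It equals $X(S)$ or $Y(T_i)$, so the outputs determine the genotype counts.

Let stage $s$ belong to a genotype $S$ of depth $d$, and let $\nu_j$ count its candidates in generation $j$. In an exit stage $\nu_j=2^jy_{j-1}(S)$, and in a split stage $\nu_j\le E_j(S)$. In both cases (4) gives $\mathbb E[\lambda\nu_j]\le C2^ju^{d+1}j^d$. Hence

$$\mathbb E[\lambda\nu_{j_d+i}]\le C2^i(1+|i|)^d\qquad(i\in\mathbb Z), \tag{9}$$

where $\nu_j=0$ outside $1\le j\le k$.

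#### The Prior

By Lemma 3, $O_s/N_d$ converges in probability to a smooth function $z_s(\psi_1,\dots,\psi_s)$. We claim that $\partial z_s/\partial\psi_s>0$.

In a split stage, $z_s$ is $\psi_s$ times a positive function of the earlier parameters. In an exit stage, $z_s=r_S\int_{(d+1)\alpha}^1f_S$. If $\tau=0$, this is linear in $r_S$ with positive slope. If $\tau>0$, it equals

$$\frac{1-e^{-\tau r_S}}\tau\quad(S=\emptyset),\qquad\frac{q_S}\tau\int_0^1f_{S^-}(t)\big(1-e^{-\tau r_S(1-t)}\big)\,dt\quad(S\ne\emptyset).$$

This proves the claim. Thus $\psi\mapsto z$ is a local diffeomorphism, and its inverse expresses $\psi_s$ through $z_1,\dots,z_s$.

Fix $q^0$, with coordinates $\psi^0$ and $z^0$. For small $\rho>0$, let the *prior* make the $z_s$ independent and uniform on $I_s=[z_s^0-\rho,z_s^0+\rho]$. Under this prior, $|q-q^0|\le C\rho$.

Fix an integer $K\ge0$. Call a candidate *early* if its generation is at most $j_d+K$, and *late* otherwise. Let $\mathcal H_s$ record $z_1,\dots,z_{s-1}$, all marks of the previous stages, and the early marks of stage $s$. Let $O'_s=\lfloor N_dz'_s\rfloor$, where $z'_s$ is uniform on $I_s$ and independent of everything else.

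**Lemma 5.** *There is $K_0$ such that, for $K\ge K_0$, all small $\rho$ and every stage $s$, under the prior,*

$$\limsup_{k\to\infty}\mathrm{TV}\big((\mathcal H_s,O_s),(\mathcal H_s,O'_s)\big)\le C_K\,\rho .$$

*Proof.* Modify stage $s$ by marking the early candidates according to $\psi_s^0$, keeping their labels. By (9), this changes some mark with probability at most $C_K\rho$. It suffices to show that the distance tends to zero in the modified model, where $z_s$ is independent of $\mathcal H=\mathcal H_s$.

By dominated convergence, we may fix $z_1,\dots,z_{s-1}$. Let $J$ be a fixed compact interval of admissible values of $\psi_s$ whose interior contains all values allowed by the prior. For $\psi\in J$, let $O(\psi)$ be the output when the late candidates are marked according to $\psi$. Put

$$W=W_d,\qquad\mu(\psi)=\mathbb E[O(\psi)\mid\mathcal H],\qquad\zeta(\psi)=O(\psi)-\lfloor\mu(\psi)\rfloor .$$

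*Step 1: the noise depends continuously on $\psi$.* Let $\Gamma=\sum_{j>j_d+K}\nu_j4^{k-j}$. By (9), $\mathbb E[\lambda\Gamma]\le CW^2$. By (T2), $\operatorname{Var}(O(\psi)\mid\mathcal H)\le\lambda\Gamma$.

Now let $\psi<\psi'$ have marking probabilities $\lambda<\lambda'$. The difference $O(\psi')-O(\psi)$ counts the final cells whose line has no early mark and whose smallest late label lies in $(\lambda,\lambda']$. Resample the label of a late candidate $w$ in generation $j$. The difference can change in only two cases.

- The old or the new label lies in $(\lambda,\lambda']$. This has probability at most $2(\lambda'-\lambda)$, and the change is at most $2^{k-j}$.
- One label is at most $\lambda$ and the other exceeds $\lambda'$. This has probability at most $2\lambda$. The change is then at most the number of final cells whose line contains $w$ and another late candidate with label in $(\lambda,\lambda']$.

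The last number is independent of the two labels of $w$. It is zero in a split stage. In an exit stage, its second moment is at most $4^{k-j}k(\lambda'-\lambda)$, and $\lambda k$ is bounded. So (T2) bounds the conditional variance of the difference by $C(\lambda'-\lambda)\Gamma$. We conclude that

$$\mathbb E|\zeta(\psi)|\le CW,\qquad \mathbb E|\zeta(\psi)-\zeta(\psi')|\le1+CW\sqrt{|\psi-\psi'|}. \tag{10}$$

*Step 2: the noise is insensitive to small shifts.* Put

$$\omega(\beta)=\limsup_{k\to\infty}\ \sup_{\psi\in J}\ \mathbb E\max_{v\in\mathbb Z,\ |v|\le\beta W}\mathrm{TV}\big(O(\psi)+v,O(\psi)\mid\mathcal H\big).$$

We show that $\omega(\beta)\to0$ as $\beta\to0$.

In an exit stage, choose $\kappa\ge1$ with $\lambda k\le\kappa$ for all $\psi\in J$ and all large $k$. The number $M$ in Lemma 2 is then at most $C/u$, with $C$ independent of $K$. By (6), $Z_{j_d+K}(S)\ge g_S2^{K-1}/u$ with probability tending to one. For $K\ge K_0$, we can therefore use $\mathcal H$ to select $M$ cells of genotype $S$ in that generation.

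Their descendants form the trees of Lemma 2, with $2^m=2^{-K}W$. Given $\mathcal H$, the output is $-\Lambda$ plus an independent term. Hence $\omega(\beta)\le C(2^K\beta)^{2/5}$.

In a split stage, choose $\eta\in(0,1/2)$ with $J\subseteq[\eta,1-\eta]$. Declare each late candidate fair with probability $2\eta$. Mark a fair candidate with probability $1/2$, and any other late candidate with probability $(\psi-\eta)/(1-2\eta)$. This preserves the law of the marks.

By (6), (T3) and the boundedness of $uk$, with probability tending to one we have

$$Z_{j_d+i}(S)\ge c2^i/u\qquad\text{for all }0\le i\le k-j_d .$$

In a late generation, each daughter of a cell of genotype $S$ is independently a fair candidate with probability at least $cu$. For $L>K$, some generation from $j_d+L$ to $k$ therefore lacks a fair candidate with probability at most $o(1)+\sum_{i\ge L}e^{-c2^i}$. Otherwise Lemma 1 applies, after conditioning on which candidates are fair. Thus

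$$\omega(\beta)\le\sum_{i\ge L}e^{-c2^i}+2^L\beta .$$

Let $\beta\to0$ and then $L\to\infty$.

*Step 3: continuity in total variation.* Add to $\zeta(\psi)$ and $\zeta(\psi')$ an independent variable uniform on $\{0,\dots,\lfloor\beta W\rfloor\}$. By Step 2, (T1) and (10),

$$\Delta(\delta):=\limsup_{k\to\infty}\sup_{|\psi-\psi'|\le\delta}\mathbb E\,\mathrm{TV}\big(\zeta(\psi),\zeta(\psi')\mid\mathcal H\big)\le2\omega(\beta)+C\sqrt\delta/\beta .$$

Taking $\beta=\delta^{1/4}$ shows that $\Delta(\delta)\to0$ as $\delta\to0$.

*Step 4: the conditional mean.* Fix $\psi\in J$. With either version of the early marks, the number of final cells having an early mark on their line is $O_P(W)$. Indeed, by (9), a mark before generation $j_d-L$ is unlikely for large $L$, and the remaining early marks cover at most $C_{K,L}W$ final cells in expectation. The modification therefore changes the output by $o_P(N_d)$. Lemma 3 and (10) give

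$$\mu(\psi)/N_d\to z_s(\psi)\quad\text{in probability.}$$

Given $\mathcal H$, the function $\mu$ is a constant plus a sum of terms $1-(1-\lambda)^{m_w}$. Here $w$ runs over the final cells with no early mark on their line, and $m_w$ counts the late candidates on that line. Thus $\mu$ is differentiable and concave.

If differentiable concave functions converge on a dense subset of an open interval to a differentiable function, their derivatives converge locally uniformly [18, Theorems 10.8 and 25.7]. Apply this along almost surely convergent subsequences. It follows that the map $z\mapsto\mu(\psi(z))/N_d$ tends to the identity in $C^1(I_s)$, in probability.

*Step 5: averaging over the prior.* Divide $I_s$ into finitely many intervals on each of which $\psi$ varies by at most $\delta$. Condition on $z_s$ lying in one such interval $I$, and fix a corresponding value $\psi_I$. Starting from $O=\lfloor\mu(\psi)\rfloor+\zeta(\psi)$, make three replacements.

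1. Replace $\zeta(\psi)$ by $\zeta(\psi_I)$, which is independent of $z_s$ given $\mathcal H$. By Step 3, the cost in total variation is at most $\Delta(\delta)+o(1)$.
2. Replace $\lfloor\mu(\psi)\rfloor$ by $\lfloor N_dz_s\rfloor$. By Step 4 and a change of variables, the cost is $o(1)$.
3. Delete $\zeta(\psi_I)$. Since $z_s$ is uniform on $I$, the cost is at most $\mathbb E|\zeta(\psi_I)|/(N_d|I|)=o(1)$.

Average over the intervals and let $\delta\to0$. □

### All Together

We can now compare (1) with all other estimators. As usual in local minimax theory [19], we bound the worst-case probability of success by its average under the prior.

**Theorem 2.** *Fix a topology without convergences and assume (DIV), (COUNT) and (RATE). Let $S$ have depth $d$ and at least two successors, let $T$ be one of them, and put $\theta(q)=q_T/r_S$. Fix $q^0\in(0,\infty)^n$, put $\theta^0=\theta(q^0)$, and evaluate (8) at $q^0$. For $a>0$, let*

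$$G_k=G(\gamma_k,\theta^0),\qquad Q_k(a)=\max_{b\in\mathbb R}P(|G_k-b|\le a)\le\frac a{2\theta^0(1-\theta^0)} .$$

1) *The family $(G_k)$ is tight, and for every sequence $q_k\to q^0$,*
$$\sup_t\left|P_{q_k}\Big(\frac{\hat\theta-\theta(q_k)}{\varepsilon_k}\le t\Big)-P(G_k\le t)\right|\to0 .$$

2) *For every bounded neighborhood $\mathcal U$ of $q^0$ and every sequence of estimators $\tilde\theta_k$,*
$$\limsup_{k\to\infty}\Big(\inf_{q\in\mathcal U}P_q\big(|\tilde\theta_k-\theta(q)|\le a\varepsilon_k\big)-Q_k(a)\Big)\le0 .$$

3) *If $b_k$ attains the maximum defining $Q_k(a)$, then for every sequence $q_k\to q^0$,*
$$P_{q_k}\big(|\hat\theta-b_k\varepsilon_k-\theta(q_k)|\le a\varepsilon_k\big)-Q_k(a)\to0 .$$

*Proof.* Tightness and the bound on $Q_k$ follow from Lemma 4. The numbers $2^{j_d}\gamma_k$ stay in a compact subset of $(0,\infty)$, so it suffices to treat subsequences along which they converge to some $\gamma$. Put $G=G(\gamma,\theta^0)$ and $Q(a)=\max_bP(|G-b|\le a)$. By Lemma 4, the distribution functions of $G_k$ converge uniformly to that of $G$. Hence $Q_k\to Q$, and $Q$ is continuous.

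List $T$ first among the successors of $S$. Let $s_0$ be the exit stage of $S$, so that stage $s_0+1$ has parameter $\theta$.

*The error of (1).* Put $A_i=F_{j_d+i}(T)$ and $B_i=E_{j_d+i}(S)-A_i$, both taken as zero outside generations $1,\dots,k$. When $X(S)>0$,

$$\frac{\hat\theta-\theta}{\varepsilon_k}=\frac{W_d}{\varepsilon_kX(S)}\sum_i2^{-i}\big((1-\theta)A_i-\theta B_i\big). \tag{11}$$

For $q_k\to q^0$, Lemma 3 gives $\varepsilon_kX(S)=(1+o_P(1))N\gamma_k$. The factor before the sum therefore tends to $1/\gamma$.

Given all exits, the terms of the sum are independent and centered. By (9), those with $i>K$ have total variance at most $C\sum_{i>K}2^{-i}(1+i)^d$, which tends to zero as $K\to\infty$.

Consider next $\mathbf E=(A_i+B_i)_{i\le K}$. Given the stages before $s_0$, the numbers of marks of stage $s_0$ in different generations are independent binomial variables with success probability $ur_S\to0$. By (6), the mean in generation $j_d+i$ tends in probability to $\gamma2^i$. By (9), marks before generation $j_d-L$ are unlikely for large $L$. Also, the expected number of early marks with a marked strict ancestor is at most $C_Ku\ell=o(1)$, so with probability tending to one all early marks are exits. We obtain:

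> **(P)** The conditional law of $\mathbf E$, given the stages before $s_0$, converges in total variation, in probability, to that of independent Poisson variables with means $\gamma2^i$, $i\le K$.

Each exit chooses $T$ independently with probability $\theta$. Poisson thinning and (11) now prove part 1. Part 3 follows from part 1.

*The lower bound.* Draw $q$ from the prior, with $\rho$ small enough that its support lies in $\mathcal U$. Given $q$, the preceding calculations still hold, with $\theta$, the Poisson means and the factor in (11) changed by relative amounts $O(\rho)$. Put

$$\mathbf A=(A_i)_{i\le K},\qquad\Xi_K=\sum_{i\le K}\frac{(1-\theta^0)A_i-\theta^0B_i}{\gamma2^i}.$$

For fixed $K$, the sum $\sum_{i\le K}2^{-i}(A_i+B_i)$ is tight by (9), uniformly in small $\rho$. Fix $\eta>0$. Choosing first $K\ge K_0$ large and then $\rho$ small, we get from (11)

$$\limsup_{k\to\infty} P\left(\Big|\frac{\hat\theta-\theta}{\varepsilon_k}-\Xi_K\Big|>\eta\right)\le\eta . \tag{12}$$

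We also choose $K$ so that the part $i>K$ of the series for $G$ exceeds $\eta$ in absolute value with probability at most $\eta$.

Now make four successive changes to the joint law of $(O_1,\dots,O_n,\mathbf E,\mathbf A)$. Each costs at most $C_K\rho+o(1)$ in total variation.

1. For $s=n,n-1,\dots,s_0+1$, replace $O_s$ by $O_s'$. Lemma 5 applies because $(O_1,\dots,O_{s-1},\mathbf E,\mathbf A)$ is determined by $\mathcal H_s$.
2. Generate $\mathbf A$ from $\mathbf E$ by independent thinning with probability $\theta^0$ in place of $\theta$. The cost is controlled by (9). From this point on, the law of $\mathbf A$ given the other coordinates depends only on $\mathbf E$.
3. Replace $O_{s_0}$ by $O'_{s_0}$. Lemma 5 applies because $(O_1,\dots,O_{s_0-1},\mathbf E)$ is determined by $\mathcal H_{s_0}$.
4. Using (P), replace $\mathbf E$ by independent Poisson variables with means $\gamma2^i$, independent of all the outputs.

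After these changes, $\Xi_K$ is independent of the outputs and has the law of the series for $G$ truncated at $K$.

The quantity $\tilde b=(\hat\theta-\tilde\theta_k)/\varepsilon_k$ is a randomized function of the outputs; we extend it arbitrarily to impossible output vectors. The estimator succeeds exactly when $|(\hat\theta-\theta)/\varepsilon_k-\tilde b|\le a$. By (12) and the independence just obtained,

$$\limsup_{k\to\infty}P\big(|\tilde\theta_k-\theta|\le a\varepsilon_k\big)\le Q(a+2\eta)+2\eta+C_K\rho .$$

The infimum over $\mathcal U$ is at most this prior average. Let $\rho\to0$ and then $\eta\to0$. □

**Corollary 1.** *Under the assumptions of Theorem 2, the local minimax error for $jp(S,T)$, measured in probability, has order $\ell^d/k^{d+1}$. Formula (1) attains this order from $M$ final cells sampled uniformly with replacement whenever $M\ge\varepsilon_k^{-2}(uk)^{-(d+1)}$. No larger sample and no other estimator improves the order.*

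*Proof.* Take $a=\theta^0(1-\theta^0)$ in part 2 of Theorem 2. In the worst case over $\mathcal U$, the error then exceeds $a\varepsilon_k$ with probability at least $1/2-o(1)$. This applies to sampled data because estimators may be randomized.

By Lemma 3, the number $M'$ of sampled cells whose genotype strictly contains $S$ has order $M(uk)^{d+1}\ge\varepsilon_k^{-2}$ in probability. Given the tumor and $M'$, the sampled version of (1) is distributed as $\mathrm{Bin}(M',\hat\theta)/M'$. It therefore differs from $\hat\theta$ by $O_P(\varepsilon_k)$, and part 1 applies. □

**Example 1.** *Let $h=2$ and $u=N^{-1/4}$. By (2), $\varepsilon_k\sim4/(3\log_2N)$ at a branching root, and $\varepsilon_k\sim1/\log_2N$ at a branching of depth one. By Lemma 3, the last generation alone contains order $N^{3/4}$ and $N^{1/2}\log N$ exits from these genotypes. If the exits could be recognized individually, their proportions would estimate the jump probabilities with errors $O_P(N^{-3/8})$ and $O_P(N^{-1/4})$. The history of the tumor thus determines the jump chain to polynomial accuracy, while its genotype counts determine it only to logarithmic accuracy.*
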